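\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,caption}
\DeclareCaptionType{algorithm}[Algorithm][List of Algorithms]
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Var}{\operatorname{Var}}
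\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{The exact price of bounded influence\\for the stable false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A report that pools many analyses of one data set should not hinge on any
one of them. Ramdas (2026) pools $B$ arbitrarily dependent rejection sets
into fractional allocations whose stable false discovery rate (sFDR) is the
mean FDR of the runs. In that report, replacing a single run can move an
allocation from one to nearly zero, however large $B$ is. We give a wrapper
with the same identity, under the same assumptions and at the same level, in
which no run moves any allocation by more than $1/(j+1)$, outside an
auxiliary event of probability $j/B$. The analyst chooses the integer $j<B$.
If the runs use level $(1-j/B)\alpha$, the wrapper is deterministic and
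controls sFDR at $\alpha$. Both results come from an exact frontier between
level, influence, and randomization, which we determine for every number of
runs and hypotheses. We also construct a largest deterministic wrapper on
this frontier, for batches that leave at least $j$ hypotheses unselected. For
random reruns at level $(1-\eta)\alpha$, we show that the minimax variance of
an allocation has order $1/(\eta B+\sqrt B)$; the original wrapper has
worst-case variance of order one. The same weights give the optimal order of
stability to deleting an observation, and a version of BH whose Lipschitz
constant does not depend on the number of hypotheses.
\end{abstract}

\section{Introduction}

Teams that analyze the same data often report different findings
\citep{BN20}. A scientist who is aware of this can run many reasonable
analyses and summarize them \citep{YK20}. The summary then depends on new
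choices: which analyses were included, and which seeds or subsamples they
used. It is useful only if it is much less sensitive to these choices than a
single analysis would be.

For multiple testing, \citet{Ramdas26} proposes a summary with an error
guarantee. Each hypothesis receives an allocation in $[0,1]$, and the stable
false discovery rate (sFDR) measures the expected share that goes to nulls.
His main theorem concerns a wrapper that weights each run by the inverse of
its discovery count. Under any dependence between runs, its sFDR equals their
mean false discovery rate (FDR). Hypotheses selected by every run receive
one, and those selected by no run receive zero.

The theorem does not limit the sensitivity of the report, and this
sensitivity can be extreme. One short list can outweigh all the others, and
one empty list reduces the total allocation to less than a unit. Raw
selection frequencies move by at most $1/B$ when one of $B$ runs changes, but
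they do not control the sFDR.

We strengthen the theorem by capping the weight of each run.
Theorem~\ref{thm:main} retains the identity and the endpoint values, adds a
bound on the influence of every run, and shows that no wrapper can do better.
Suppose the runs have level $\beta$, the target is $\alpha\geq\beta$, and
there are more than $j$ hypotheses. For $\alpha<(1-\delta)/2$, influence
$1/(j+1)$ can be guaranteed with probability $1-\delta$ if and only if
\[
 (1-\delta)\,\beta\leq(1-j/B)\,\alpha .
\]
The probability refers to one auxiliary uniform draw. Thus stability can be
paid for with a slightly smaller level or with a small amount of
randomization, and one of the two is necessary. We then show that the capped
weights have the optimal order of sensitivity to redrawing all the runs and
to deleting an observation.

\paragraph{Related work.}
The closest work is \citet{Ramdas26}, from which we take the error rate, the
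lift, and the use of coordinatewise certificates. His normalized average is
the inclusion rate of \citet{Dai23} and is proportional to an average of
compound e-values \citep{RB24,IWR24}. \citet{SCZ25} stabilize binary
selections with asymptotic FDR control under ranking conditions. Raw
frequencies underlie stability selection \citep{MB10}. Their stability
follows from general results on bagging \citep{SBW24,SM26}, which do not give
sFDR control. Capping weights is a familiar device in importance sampling and
online learning \citep{Ionides08,WK08}. Our random step splits a measure into
a minorant and a residual, as in maximal coupling, and is related to the
stochastic rounding of \citet{XR23}. The duality argument in
Section~\ref{sec:ump} follows the approach of \citet{VWW22} and
\citet{Wang25} to merging functions. \citet{SW26} study largest elements
among FDR procedures whose inputs are e-values.

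\paragraph{Paper outline.}
Section~\ref{sec:setup} defines influence. Section~\ref{sec:wrapper} gives
the capped wrapper and the exact frontier, and Section~\ref{sec:ump}
constructs the largest wrapper on it. Sections~\ref{sec:mc},
\ref{sec:delete}, and~\ref{sec:bh} treat sensitivity to the random runs, to
the observations, and to p-values. Section~\ref{sec:discussion} describes the
limits of the results.

\section{Wrappers and the influence of a run}\label{sec:setup}

There are $m$ hypotheses, and $N\subseteq[m]$ is the set of true nulls. For
$a\in[0,\infty)^m$, write
\[
 s(a)=\sum_i a_i,\qquad \cD(a)=1\vee s(a),\qquad z(a)=\frac{a}{\cD(a)},\qquad
 L_N(a)=\sum_{i\in N}z_i(a).
\]
The sFDR of a random allocation $A\in[0,1]^m$ is $\E[L_N(A)]$. A rejection
set $r$ has $\FDP_N(r)=|r\cap N|/(1\vee|r|)$, and the FDR of a random set is
the expectation of this ratio. Inequalities and minima of vectors are
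coordinatewise.

For a law $Q$ on subsets of $[m]$, let $Q[f]$ be the mean of $f(r)$. Put
\[
 \chi_i(r)=\one\{i\in r\},\qquad d_i(Q)=Q\!\left[\frac{\chi_i(r)}{1\vee|r|}\right].
\]
Then $s(d)=Q(r\neq\varnothing)\leq1$ and $\sum_{i\in N}d_i=Q[\FDP_N]$. A
\emph{batch} is a list $\bm r=(r_1,\ldots,r_B)$ of rejection sets, and
$d(\bm r)$ is $d$ evaluated at its empirical law. For $v\geq0$, the
\emph{lift} is $\cL(v)=v$ if $s(v)<1$ and $\cL(v)=v/\max_iv_i$ otherwise. In
both cases $\cL(v)\in[0,1]^m$ and $z(\cL(v))=z(v)$. The wrapper of
\citet[Algorithm~1]{Ramdas26} reports $\cL(d(\bm r))$. We call it the
\emph{elementary wrapper}.

\begin{definition}[Valid, faithful, and stable wrappers]
A wrapper is a measurable map $w(\bm r,u)\in[0,1]^m$, evaluated at a uniform
variable $U$ on $[0,1]$ that is independent of the runs. It is
\emph{deterministic} if it ignores $u$.
\begin{enumerate}[label=(\roman*)]
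\item It is \emph{$(\beta,\alpha)$-valid} if $\E[L_N(w(\bm R,U))]\leq\alpha$
for every $N$ and every random batch with $\E[\FDP_N(R_b)]\leq\beta$ for all
$b$.
\item It is \emph{faithful} if it always gives one to $\bigcap_br_b$ and zero
outside $\bigcup_br_b$.
\item Its \emph{influence} at $u$ is the maximum of
$\|w(\bm r,u)-w(\bm r',u)\|_\infty$ over batches that differ in one run. It
is \emph{$(\eps,\delta)$-stable} if its influence at $U$ is at most $\eps$
with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

A faithful wrapper has influence at least $1/B$, because $B$ replacements
take an allocation from zero to one.

\begin{example}[One run can decide the report]\label{ex:one}
Let $B-1$ runs select all $m\geq2$ hypotheses. If the last run does too, the
elementary wrapper gives one to each. If the last run is empty, each receives
less than $1/m$. If it selects only hypothesis 1, every other hypothesis
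receives $(B-1)/(m+B-1)$. With $B=120$ and $m=5000$, a finding made by 119
runs receives $.023$. The continuous lift of
\citet[Corollary~B.3]{Ramdas26}, with any common pilot level, gives the same
value in this last case, since no run is empty.
\end{example}

\section{A capped wrapper and the exact frontier}\label{sec:wrapper}

Fix a cap $c\geq1$. For $t\geq1$, define the run weights
\[
 g_t(r)=\min\{c,\ t/|r|\},\qquad g_t(\varnothing)=c .
\]
The mean $Q[g_t]$ is continuous and nondecreasing in $t$, and it equals $c$
at $t=cm$. We may therefore define the \emph{capped allocation} by
\begin{equation}\label{eq:cap}
 t=t(Q)=\min\{t'\geq1:Q[g_{t'}]\geq1\},\qquad a_i(Q)=Q[g_t\chi_i].
\end{equation}
For a batch, $t$ is found by sorting the discovery counts.

\begin{algorithm}[!htb]
\centering
\fbox{\begin{minipage}{.93\linewidth}
\small
\textbf{Capped wrapper}\par\medskip
\textbf{Inputs.} Rejection sets $r_1,\ldots,r_B$ from runs at level $\beta$;
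a target $\alpha\geq\beta$; an influence bound $\eps\in[1/B,1]$; a uniform
draw $U$.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Cap and average.} Let $Q$ be the empirical law of the runs.
Compute $d=d(Q)$, and compute $t$ and $a=a(Q)$ from \eqref{eq:cap} with
$c=\eps B$.
\item \textbf{Check the budget.} Put $\kappa=\alpha/\beta$ and
$\theta=\min\{1,\kappa\cD(a)/t\}$.
\item \textbf{Report.} If $U\leq\theta$, return $a$. Otherwise return the
lifted residual
\[
 \cL(v),\qquad v=\frac{\kappa d-\theta z(a)}{1-\theta}.
\]
\end{enumerate}
\end{minipage}}
\caption{The capped wrapper. The draw $U$ plays no role when $\theta=1$.}
\label{alg:cap}
\end{algorithm}

The price of influence $\eps$ is the factor
\begin{equation}\label{eq:Gamma}
 \Gamma=\Gamma(m,B,\eps)=\max_{\ell\in\{0,\ldots,B-1\}}\frac{B\,y_\ell}{B-\ell},
 \qquad y_\ell=\min\{1,\ m(1-\ell\eps)_+\}.
\end{equation}
The term $\ell=0$ shows that $\Gamma\geq1$.

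\begin{theorem}[Exact price of bounded influence]\label{thm:main}
Let $0<\beta\leq\alpha<1$, $1/B\leq\eps\leq1$, and $0\leq\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:cap} is faithful and $(\beta,\alpha)$-valid. When
$\beta=\alpha$, its output $A$ satisfies
\begin{equation}\label{eq:identity}
 \E[L_N(A)]=\frac1B\sum_{b=1}^B\E[\FDP_N(R_b)]
\end{equation}
for every $N$ and every joint law of the runs.
\item It is $(\eps,\delta)$-stable whenever
\begin{equation}\label{eq:frontier}
 (1-\delta)\,\beta\,\Gamma(m,B,\eps)\leq\alpha .
\end{equation}
If this holds with $\delta=0$, it is deterministic.
\item If \eqref{eq:frontier} fails and $\alpha<(1-\delta)/2$, then no
faithful $(\beta,\alpha)$-valid wrapper is $(\eps,\delta)$-stable.
\end{enumerate}
\end{theorem}

For $\eps=1/(j+1)$, we have $y_\ell=0$ for $\ell>j$. Hence
$\Gamma\leq B/(B-j)$, with equality when $m>j$. This gives the two cases of
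most interest.

\begin{corollary}[Two ways to pay]\label{cor:two}
Let $j\in\{0,\ldots,B-1\}$ and $\eps=1/(j+1)$. With $\beta=\alpha$,
Algorithm~\ref{alg:cap} satisfies \eqref{eq:identity} and is
$(\eps,j/B)$-stable. With $\beta=(1-j/B)\alpha$, it is deterministic,
controls sFDR at $\alpha$, and has influence at most $\eps$.
\end{corollary}

For instance, 120 runs at level $.09$ give a deterministic report with sFDR
at most $.10$ and influence at most $1/13$. The finding in
Example~\ref{ex:one} then receives at least $.92$. At the original level
$\beta=\alpha<1/2$, randomization cannot be avoided. For $B\geq2$, part (iii)
with $\delta=0$ forces $y_1<1$, so every deterministic faithful valid wrapper
has influence greater than $1-1/m$.

\subsection{Two properties of capped weights}

We first normalize the weights. If $t(Q)>1$, continuity gives $Q[g_t]=1$, and
we set $g_Q=g_t$. If $t(Q)=1$, the nonempty sets contribute at most one to
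$Q[g_1]$, because $g_1(r)=1/|r|$ on them. We then obtain $g_Q$ by lowering
$g_1(\varnothing)$, if necessary, until the mean is one. In both cases,
\begin{equation}\label{eq:gQ}
 0\leq g_Q\leq c,\qquad Q[g_Q]=1,\qquad a_i(Q)=Q[g_Q\chi_i].
\end{equation}
Thus $a(Q)\in[0,1]^m$. It equals one on hypotheses selected with
$Q$-probability one, and zero on those selected with probability zero.

\begin{lemma}[Cost of the cap]\label{lem:cost}
For every $Q$, we have $d\leq a\leq td$. If $t=1$, then $t/\cD(a)=1$. If
$t>1$, the probability $q=Q(c|r|<t)$ satisfies $q<1$, $q\leq1/c$, and
\begin{equation}\label{eq:cost}
 \frac{t}{\cD(a)}\leq\frac{\min\{1,\ m(1-cq)\}}{1-q}.
\end{equation}
In particular, $\cD(a)/t\geq1-1/c$, and $z(a)\leq d/(1-1/c)$ when $c>1$.
\end{lemma}
\begin{proof}
On nonempty sets, $1/|r|\leq g_t(r)\leq t/|r|$. This proves the first claim,
and gives $a=d$ when $t=1$. Let $t>1$. If $q=1$, a slightly smaller $t$ would
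give the same weights on the support of $Q$, contrary to minimality. The
weight is $c$ on $\{c|r|<t\}$ and $t/|r|$ on its complement. Therefore
\[
 s(a)=Q\bigl[|r|g_t(r)\bigr]\geq(1-q)t,\qquad
 1=Q[g_t]\geq cq+(1-q)t/m .
\]
The first inequality gives $t/\cD(a)\leq1/(1-q)$. The second gives $q\leq1/c$
and $t/\cD(a)\leq t\leq m(1-cq)/(1-q)$.
\end{proof}

The map $Q\mapsto a(Q)$ is nonlinear, and its scale $t$ can change greatly
when one run changes. The next lemma shows that the change of scale can be
ignored. All our stability bounds for capped weights follow from it.

\begin{lemma}[Comparison at frozen weights]\label{lem:frozen}
For laws $Q,Q'$ and an index $i$, put
\[
 \Delta_1=(Q'-Q)[g_Q\chi_i],\qquad \Delta_0=(Q'-Q)[g_Q(1-\chi_i)].
\]
Then $a_i(Q')-a_i(Q)$ lies between $\Delta_1$ and $-\Delta_0$. In particular,
$|a_i(Q')-a_i(Q)|\leq|\Delta_1|\vee|\Delta_0|$.
\end{lemma}
\begin{proof}
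The function $f=g_{Q'}-g_Q$ does not change sign. Indeed, if $t(Q)<t(Q')$,
then $g_Q\leq g_{t(Q)}\leq g_{t(Q')}=g_{Q'}$. The reverse case is symmetric.
If the scales agree, $f$ vanishes except possibly at $\varnothing$. By
\eqref{eq:gQ}, we also have $1-a_i(Q)=Q[g_Q(1-\chi_i)]$, and likewise for
$Q'$. Hence
\[
 a_i(Q')-a_i(Q)=\Delta_1+Q'[f\chi_i]=-\Delta_0-Q'[f(1-\chi_i)].
\]
If $f\geq0$, this lies in $[\Delta_1,-\Delta_0]$. If $f\leq0$, it lies in
$[-\Delta_0,\Delta_1]$.
\end{proof}

\subsection{Why the frontier is exact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix a batch. Since $\theta t/\cD(a)\leq\kappa$, every nonempty $r$
satisfies
\begin{equation}\label{eq:residual}
 \frac{\kappa}{|r|}-\frac{\theta g_t(r)}{\cD(a)}\geq0.
\end{equation}
If $\theta=1$, this gives $z(A)=z(a)\leq\kappa d$. If $\theta<1$, it shows
that $v$ is a nonnegative combination of the indicator vectors of the runs,
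and
\[
 \E_U[z(A)]=\theta z(a)+(1-\theta)z(v)\leq\theta z(a)+(1-\theta)v=\kappa d .
\]
Summing over $N$ and averaging over the batch bounds the sFDR by
$\kappa\beta=\alpha$.

Now let $\kappa=1$. Since $a\geq d$, we have
$s(z(a))=\min\{1,s(a)\}\geq s(d)$. If $\theta=1$, this and $z(a)\leq d$ force
$z(a)=d$. If $\theta<1$, it gives $s(v)\leq s(d)\leq1$, so $z(v)=v$. In both
cases $\E_U[z(A)]=d$, which proves \eqref{eq:identity}.

The vector $a$ has the required endpoints by \eqref{eq:gQ}. A hypothesis
selected by no run has $v_i=0$. If every run selects $i$, then $v_i$ is a
largest coordinate of $v$ by \eqref{eq:residual}. Moreover $s(d)=1$, so
$s(v)\geq(\kappa-\theta)/(1-\theta)\geq1$ and $\cL(v)_i=1$.

(ii) For an empirical law with $t>1$, the probability in
Lemma~\ref{lem:cost} is $q=\ell/B$ for an integer $\ell<B$, and
$cq=\ell\eps$. Thus $t/\cD(a)\leq\Gamma$ on every batch, and
\eqref{eq:frontier} gives $\theta\geq1-\delta$. For $u\leq1-\delta$, the
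output is therefore $a(Q)$ on all batches simultaneously. Replacing one run
changes the empirical mean of a $[0,c]$-valued function by at most
$c/B=\eps$. Lemma~\ref{lem:frozen} bounds the influence by $\eps$.

(iii) Let $\ell$ be the smallest maximizer in \eqref{eq:Gamma}. We claim that
$y_\ell\geq1/2$. This is clear if $\ell=0$. Otherwise $y_{\ell-1}=1$. For if
$y_{\ell-1}<1$, then $\ell-1$ would also be a maximizer, because
$(1-x\eps)_+/(B-x)$ is nonincreasing on $[0,B)$ when $\eps B\geq1$.
Maximality now gives $y_\ell\geq(B-\ell)/(B-\ell+1)\geq1/2$.

Let all hypotheses be null, and put $\tau=\min\{1,\beta B/(B-\ell)\}$. With
probability $\tau$, a uniformly chosen set of $B-\ell$ runs selects $[m]$ and
the other runs are empty. With probability $1-\tau$, all runs are empty. Each
run has FDR at most $\beta$. A batch of the first kind is $\ell$ replacements
away from $([m],\ldots,[m])$. A faithful wrapper with influence at most
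$\eps$ therefore gives at least $(1-\ell\eps)_+$ to every hypothesis, and its
loss $\min\{1,s(w)\}$ is at least $y_\ell$. Since $U$ is independent of the
batch, an $(\eps,\delta)$-stable faithful wrapper has sFDR at least
$(1-\delta)\tau y_\ell$. If $\tau<1$, this is
$(1-\delta)\beta\Gamma>\alpha$. If $\tau=1$, it is at least
$(1-\delta)/2>\alpha$.
\end{proof}

The runs in part (iii) can be ordinary Benjamini--Hochberg (BH) analyses at
level $\beta$. Within a run, take all p-values equal to $\beta$ if it selects
$[m]$ and equal to one otherwise. These p-values are superuniform and
identical within the run, so they meet the positive dependence condition
recalled in Section~\ref{sec:bh}.

\subsection{Comparison with the elementary report}

When some finding persists across all runs, capping does not reduce the total
allocation. It has no effect if the discovery counts are also comparable.

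\begin{proposition}[Batches with a persistent finding]\label{prop:compare}
Suppose every run selects some common hypothesis. Then
$s(a)\geq s(\cL(d))$. If also $\max_b|r_b|\leq c\min_b|r_b|$, then
Algorithm~\ref{alg:cap} returns $\cL(d)$ for every value of $U$.
\end{proposition}
\begin{proof}
Let $H=1/Q[1/|r|]$ be the harmonic mean of the counts. Then $\cL(d)=Hd$, with
total $H$. The function $|r|g_t(r)$ is nondecreasing in $|r|$, so its
covariance with $1/|r|$ is nonpositive. This gives $1=Q[g_t]\leq s(a)/H$.
Under the count condition, $H/|r_b|\leq c$ for every $b$. Hence $t=H$,
$a=Hd$, and $\theta=1$.
\end{proof}

The leukemia and imaging analyses of \citet{Ramdas26} each have 120 runs and
persistent findings. Their count ratios are $951/178$ and $5685/2810$. For
$j\leq21$, Algorithm~\ref{alg:cap} at the original level therefore reproduces
both reports exactly.

\begin{remark}[Runs at different levels]
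Corollary~B.3 of \citet{Ramdas26} allows levels $\lambda_b$ with
$s_*=\alpha B^{-1}\sum_b\lambda_b^{-1}>1$. Let $Q$ give run $b$ probability
$q_b=\alpha/(Bs_*\lambda_b)$, and take $c=s_*/(s_*-1)$.
Lemma~\ref{lem:cost} gives $z(a)\leq s_*d(Q)$, so the deterministic report
$a(Q)$ has sFDR at most $s_*\sum_bq_b\lambda_b=\alpha$. It has the endpoints
in that corollary, and by Lemma~\ref{lem:frozen} run $b$ moves it by at most
$cq_b$.
\end{remark}

\section{The largest wrapper with a given influence}\label{sec:ump}

We next ask how much can be allocated at a deterministic point of the
frontier. Fix $\alpha\in(0,1)$ and $j\in\{0,\ldots,B-1\}$, and put
\[
 \eps=\frac1{j+1},\qquad\kappa=\frac{B}{B-j},\qquad\beta=\frac\alpha\kappa .
\]
Let $\mathcal W_j$ be the class of deterministic, faithful,
$(\beta,\alpha)$-valid wrappers with influence at most $\eps$. For $j=0$ the
influence bound is vacuous, and we require instead that the order of the runs
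not matter.

Write $\bm r^{-b}$ for the batch with run $b$ emptied. By recursion on the
number of nonempty runs, let $a^\star(\bm r)$ be the largest $y\in[0,1]^m$
satisfying
\begin{equation}\label{eq:recursion}
 y\leq\kappa\cD(y)\,d(\bm r),\qquad
 y\leq a^\star(\bm r^{-b})+\eps\one\quad\text{whenever }r_b\neq\varnothing .
\end{equation}
A largest solution exists. Zero is a solution, and the coordinatewise
supremum of all solutions is again one because $\cD$ is nondecreasing.

\begin{theorem}[Coordinatewise optimality]\label{thm:ump}
The wrapper $a^\star$ belongs to $\mathcal W_j$. Every $w\in\mathcal W_j$
satisfies $w(\bm r)\leq a^\star(\bm r)$ on every batch in which at least $j$
hypotheses are selected by no run. For $j=0$, $a^\star$ is the elementary
wrapper.
\end{theorem}
\begin{proof}
We first show, by induction on the number of nonempty runs, that
\begin{equation}\label{eq:interlace}
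 a^\star(\bm r^{-k})\leq a^\star(\bm r)\leq a^\star(\bm r^{-k})+\eps\one
 \qquad\text{for every run }k.
\end{equation}
We may assume $r_k\neq\varnothing$. The upper bound is part of the
definition. For the lower bound, we check that $y=a^\star(\bm r^{-k})$
satisfies \eqref{eq:recursion}. The first constraint holds because
$d(\bm r^{-k})\leq d(\bm r)$. The constraint for $b=k$ is immediate. For any
other nonempty run $b$, the definition and the induction hypothesis give
\[
 y\leq a^\star\bigl((\bm r^{-b})^{-k}\bigr)+\eps\one
 \leq a^\star(\bm r^{-b})+\eps\one .
\]
This proves \eqref{eq:interlace}. Two batches that differ only in run $k$
have the same $\bm r^{-k}$, so $a^\star$ has influence at most $\eps$.

Next, let $w$ be any deterministic wrapper with influence at most $\eps$.
Suppose that
\begin{equation}\label{eq:certificate}
 z(w(\bm r))\leq\kappa d(\bm r)
\end{equation}
on a family of batches that is closed under emptying a run. By induction,
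$w(\bm r)$ satisfies \eqref{eq:recursion} on that family, so $w\leq a^\star$
there. By the proof of Theorem~\ref{thm:main}, this applies to the capped
allocation on all batches. Hence $a^\star$ gives one to hypotheses selected
by every run. The first constraint in \eqref{eq:recursion} gives validity and
the zero endpoint. The recursion does not depend on the order of the runs, so
$a^\star\in\mathcal W_j$.

Now let $w\in\mathcal W_j$, and fix $N$ with $|N|=j+1$. Maximizing the sFDR
of $w$ over laws of batches, subject to every run having FDR at most $\beta$,
is a feasible finite linear program with value at most $\alpha$. By duality,
there are $\mu_0\in\mathbb R$ and $\mu_1,\ldots,\mu_B\geq0$ such that
\begin{equation}\label{eq:dual}
 L_N(w(\bm r))\leq\mu_0+\sum_{b=1}^B\mu_b\FDP_N(r_b)\quad\text{for all }\bm r,
 \qquad \mu_0+\beta\sum_{b=1}^B\mu_b\leq\alpha .
\end{equation}
The all-empty batch gives $\mu_0\geq0$. Let a set $T$ of $B-j$ runs select
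$N$, and let the others be empty. Faithfulness and the influence bound give
$w_i\geq1-j\eps=1/(j+1)$ on $N$ and $w_i=0$ elsewhere. The loss is one, so
$1\leq\mu_0+\sum_{b\in T}\mu_b$. Averaging over $T$ yields
\[
 1\leq\mu_0+\frac\beta\alpha\sum_{b=1}^B\mu_b\leq1-\mu_0\left(\frac1\alpha-1\right).
\]
Thus $\mu_0=0$ and $\sum_{b\in T}\mu_b=1$ for every $T$. For $j\geq1$,
exchanging one member of $T$ shows that all $\mu_b$ equal $1/(B-j)$. For
$j=0$, averaging \eqref{eq:dual} over orders of the runs lets us take these
same values. In both cases,
$L_N(w(\bm r))\leq\kappa\sum_{i\in N}d_i(\bm r)$ for all $\bm r$.

Suppose $\bm r$ leaves at least $j$ hypotheses unselected. For a hypothesis
$i$ selected by some run, let $N$ consist of $i$ and $j$ unselected
hypotheses. The last inequality becomes coordinate $i$ of
\eqref{eq:certificate}. The unselected coordinates are zero on both sides.
These batches form a family closed under emptying a run, so $w\leq a^\star$
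on them.

For $j=0$, only the constraint $z(y)\leq d$ is active. A solution with
$s(y)<1$ satisfies $y\leq d$. A solution with $s(y)\geq1$ requires $s(d)=1$
and is proportional to $d$. The largest solution is therefore $\cL(d)$.
\end{proof}

The elementary wrapper is thus the member $j=0$ of a family of optimal
wrappers. Evaluating the recursion directly may involve $2^B$ batches, so for
large $B$ we recommend Algorithm~\ref{alg:cap}.

\section{Reproducibility across batches of reruns}\label{sec:mc}

Suppose that, given the data, the runs are independent draws from a law $Q$.
This is the case when knockoffs or data splits are redrawn. Two scientists
who use different seeds would like to obtain similar reports. Write $Q_B$ for
the empirical law of $B$ draws.

\begin{proposition}[Concentration without conditions on the counts]\label{prop:mc}
For every $Q$, every $i$, and $0<x\leq1$,
\[
 \E\bigl[\{a_i(Q_B)-a_i(Q)\}^2\bigr]\leq\frac cB,\qquad
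 \Prob\bigl(\|a(Q_B)-a(Q)\|_\infty>x\bigr)\leq4m\,e^{-3Bx^2/(8c)} .
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:frozen} with $Q'=Q_B$. Both $\Delta_1$ and $\Delta_0$
are centered means of $B$ independent variables in $[0,c]$. The two second
moments of these variables sum to $Q[g_Q^2]\leq c$. Hence
$\E[\Delta_1^2+\Delta_0^2]\leq c/B$. Bernstein's inequality gives
$\Prob(|\Delta_k|>x)\leq2\exp\{-Bx^2/(2c+2cx/3)\}$, and a union bound over
$k$ and $i$ completes the proof.
\end{proof}

The corresponding bound of \citet[Proposition~B.6]{Ramdas26} requires
nonempty runs and deteriorates with the imbalance of their counts. To compare
wrappers without such conditions, define the worst-case variance
\[
 V(w)=\sup_Q\ \max_i\ \Var\{w_i(R_1,\ldots,R_B,U)\},\qquad
 R_1,\ldots,R_B\text{ i.i.d.\ from }Q.
\]
Both lifts in Example~\ref{ex:one} have $V\geq1/9$ whenever $m\geq2B$. To see
this, let a run select $[m]$ with probability $2^{-1/B}$ and $\{1\}$
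otherwise. Hypothesis 2 then receives one with probability $1/2$, and less
than $1/3$ otherwise.

\begin{theorem}[Minimax variance of a report]\label{thm:minimax}
Let $m\geq2$, $0<\alpha\leq1/2$, $0\leq\eta<1$, and $\beta=(1-\eta)\alpha$.
Over all faithful $(\beta,\alpha)$-valid wrappers,
\[
 \frac{1}{160\,(\eta B+\sqrt B)}\leq\inf_wV(w)\leq\frac{4}{\eta B+\sqrt B}.
\]
Algorithm~\ref{alg:cap} with $c=\min\{1/\eta,\sqrt B\}$ attains the upper
bound. The lower bound holds even if validity is required only for
conditionally i.i.d.\ runs.
\end{theorem}
\begin{proof}
If $\eta\geq B^{-1/2}$, then $c=1/\eta$ and Lemma~\ref{lem:cost} gives
$\theta=1$. Proposition~\ref{prop:mc} gives $V\leq1/(\eta B)$. Otherwise
$c=\sqrt B$, and the residual is reported with probability at most $1/c$.
Then $V\leq c/B+1/c=2/\sqrt B$. In each case the upper bound follows.

For the lower bound, fix $w$ and write $V=V(w)$ and $\bar w=s(w)/m$. Let
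$M_x$ be the law that selects $\varnothing$ with probability $x$ and $[m]$
otherwise. Let $\E_x$ refer to i.i.d.\ runs from $M_x$, and put
$f(x)=\E_x[\bar w]$. This is a polynomial with $f(0)=1$. For $0<x<1$, its
derivative is the covariance of $\bar w$ with the binomial score, whose
variance is $B/\{x(1-x)\}$. The variance of $\bar w$ is at most $V$. By
Cauchy--Schwarz, every $q\in(0,1)$ satisfies
\begin{equation}\label{eq:CR}
 1-f(q)\leq\int_0^q\sqrt{\frac{VB}{x(1-x)}}\dd x
 =2\sqrt{VB}\arcsin\sqrt q\leq\pi\sqrt{VBq}.
\end{equation}

Take $\zeta=1/(2\sqrt B)$ and $1-q=(1-\eta)(1-\zeta)$, so that
$q\leq\eta+\zeta$. Let all hypotheses be null. With probability
$\alpha/(1-\zeta)\leq1$, draw the runs independently from $M_q$, and
otherwise make them all empty. The runs are conditionally i.i.d., and each
has FDR $\beta$. Validity gives $\E_q[\min\{1,m\bar w\}]\leq1-\zeta$. Since
$m\geq2$,
\[
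 \E_q[(1-2\bar w)_+]\geq\zeta .
\]
If $f(q)\geq3/4$, then $(1-2y)_+\leq2\{f(q)-y\}^2$ for all $y$, because
$2(3/4-y)^2-(1-2y)=2(y-1/4)^2$. Hence $V\geq\zeta/2=1/(4\sqrt B)$. If
$f(q)<3/4$, then \eqref{eq:CR} gives
$V\geq1/\{16\pi^2B(\eta+\zeta)\}$. Both bounds imply the claim, since
$16\pi^2<160$.
\end{proof}

At the original level, a worst-case standard deviation $\sigma$ requires
order $\sigma^{-4}$ reruns, and this many suffice. Lowering the level by any
fixed fraction reduces the order to $\sigma^{-2}$. Neither number depends on
$m$.

\section{Sensitivity to deleting an observation}\label{sec:delete}

Fix a data set with $n$ rows. A run keeps each row independently with
probability $\rho\in(0,1)$ and applies an arbitrary, possibly randomized,
selection procedure. Let $Q$ be the law of its output, and let $Q^{-l}$ be
the corresponding law after row $l$ is deleted from the data set.

Fix $0<\alpha,\eta<1$, and put $\beta=(1-\eta)\alpha$ and $c=1/\eta$. Call a
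map $w$ from laws to allocations \emph{valid} if $\E[L_N(w(Q))]\leq\alpha$
for every $N$ and every random law $Q$ with $\E[Q[\FDP_N]]\leq\beta$. The
last expectation is the FDR of one run. By Lemma~\ref{lem:cost}, the capped
allocation is valid.

\begin{theorem}[Leave-one-out stability]\label{thm:delete}
For every selection procedure, data set, and hypothesis $i$,
\[
 \frac1n\sum_{l=1}^n\{a_i(Q^{-l})-a_i(Q)\}^2\leq\frac{\log(2/\eta)}{2(1-\rho)^2\,n}.
\]
Conversely, let $m\geq2$, and let $w$ be a valid map that gives one to every
hypothesis when $Q$ is the point mass at $[m]$. For every integer
$1\leq k\leq n$ with $k<\log(1/\eta)/\log(1/\rho)$, there are a procedure, a
data set, and a hypothesis for which the same average for $w$ is at least
$k/(4n)$.
\end{theorem}
\begin{proof}
We use the argument behind the level-1 inequality for Boolean functions
\citep[Chapter~5]{ODonnell14}. Let $I_l$ indicate that row $l$ is kept, and
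let $R$ be the output. Then $Q^{-l}$ is the law of $R$ given $I_l=0$. For a
random variable $F\in[0,c]$ with mean $\mu>0$, put
$y_l=\E[F(\rho-I_l)]/\mu$ and $Y=\sum_ly_l(\rho-I_l)$. Then
\[
 \E[F\mid I_l=0]-\E[F]=\frac{\mu y_l}{1-\rho},\qquad
 \frac{\E[FY]}{\mu}=\|y\|_2^2 .
\]
Hoeffding's lemma gives $\E[e^{\lambda(\rho-I_l)}]\leq e^{\lambda^2/8}$ for
real $\lambda$. Jensen's inequality under the density $F/\mu$ therefore
yields
\[
 e^{4\|y\|_2^2}\leq\frac{\E[Fe^{4Y}]}{\mu}\leq\frac c\mu\,e^{2\|y\|_2^2}.
\]
Thus $\|y\|_2^2\leq\frac12\log(c/\mu)$, and
\[
 \sum_l\bigl(\E[F\mid I_l=0]-\E[F]\bigr)^2\leq\frac{\mu^2\log(c/\mu)}{2(1-\rho)^2}.
\]
When $\mu=0$, the left side is zero. Apply this bound to $g_Q(R)\chi_i(R)$
and $g_Q(R)\{1-\chi_i(R)\}$, whose means sum to one. Since
$\mu^2\log(1/\mu)\leq1/(2e)$, the two numerators sum to at most
$\log c+1/e\leq\log(2c)$. Lemma~\ref{lem:frozen} proves the upper bound.

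For the converse, take a data set with distinct rows. Let the procedure
return $[m]$ if its input consists of rows of this data set and omits at
least one of the first $k$, and return $\varnothing$ otherwise. Then $Q$ is
the law $M_q$ of the preceding proof, with $q=\rho^k>\eta$. Under the global
null, consider the random law that equals $M_q$ with probability
$\min\{1,\beta/(1-q)\}>\alpha$ and $M_1$ otherwise. It has
$\E[Q[\FDP_N]]\leq\beta$, so validity forces $s(w(M_q))<1$. Hence
$w_i(M_q)<1/2$ for some $i$. For $l\leq k$, the law $Q^{-l}$ is the point
mass at $[m]$, so $w_i(Q^{-l})=1$.
\end{proof}

For fixed $\rho$ and $\rho^n\leq\eta<\rho$, the optimal order is therefore
$n^{-1}\log(1/\eta)$. Raw frequencies have order $n^{-1}$ \citep{SBW24}, so
error control costs exactly a logarithmic factor. With finitely many reruns,
Proposition~\ref{prop:mc} adds a term of order $1/(\eta B)$.

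\section{A Lipschitz version of BH}\label{sec:bh}

BH at level $\lambda>0$ rejects the $k$ smallest p-values, where $k$ is the
largest index with $p_{(k)}\leq\lambda k/m$, and rejects nothing if there is
no such index \citep{BH95}. Suppose the null p-values are superuniform.
Suppose also that $\Prob(\bm P\in C\mid P_i=x)$ is nondecreasing in $x$ for
every null $i$ and every increasing set $C$. Under these conditions, which we
abbreviate as PRDS, BH at $\lambda<1$ has FDR at most $\lambda|N|/m$
\citep{BY01}.

Call an allocation rule \emph{$K$-Lipschitz} if no coordinate changes by more
than $K\zeta$ when $e^{-\zeta}p\leq p'\leq e^\zeta p$. The Stable-BH rule of
\citet[Theorem~6.1]{Ramdas26} pools BH over a band of levels $[L,H]$. It is
continuous, but for $m\geq2$ it requires $K\geq m/W$, where $W=\log(H/L)$.
Indeed, if $p_1=L/m$ and all other p-values equal $Le^x$ with $0\leq x<W$, it
gives hypothesis 2 the allocation $(W-x)/(mx+W-x)$.

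Capping removes the dependence on $m$. Fix $0<\beta<\alpha<1$, and put
\[
 h=\tfrac12\log(\alpha/\beta),\qquad c=\frac1{1-e^{-h}},\qquad
 \gamma=\frac{\log(1+c)}h,\qquad \omega(u)=\frac\gamma c\,e^{\gamma(h-u)}.
\]
The function $\omega$ integrates to one over $[0,h]$. For real $u$, let
$r_u(p)$ be the BH set at level $\alpha e^{-h-u}$. Let $Q_p$ be the law of
$r_u(p)$ when $u$ has density $\omega$ on $[0,h]$. \emph{Capped BH} reports
$a(Q_p)$.

\begin{theorem}[Capped BH]\label{thm:bh}
Under PRDS, capped BH has sFDR at most $\alpha|N|/m$. It gives one to every
BH rejection at level $\beta$, and it is $K$-Lipschitz with
\[
 K=4\gamma=\frac{8\log(1+c)}{\log(\alpha/\beta)}.
\]
Any $K$-Lipschitz rule that gives one to those rejections and controls sFDR
at $\alpha$ under PRDS has $K\geq(1-1/m)/\log(\alpha/\beta)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:cost} gives $z(a(Q_p))\leq e^hd(Q_p)$, and the pooled levels
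lie in $[\beta,\alpha e^{-h}]$. The error bound and the unit allocations
follow.

Suppose $e^{-\zeta}p\leq p'\leq e^\zeta p$ with $\zeta\leq h$. Then
\begin{equation}\label{eq:nest}
 r_{u+\zeta}(p)\subseteq r_u(p')\subseteq r_{u-\zeta}(p).
\end{equation}
Let $g$ be any nonincreasing function of $|r|$ with $0\leq g\leq c$ and
$\mu=Q_p[g]\leq1$. We claim that
\begin{equation}\label{eq:step}
 |(Q_{p'}-Q_p)[g\chi]|\leq e^{2\gamma\zeta}-1+2\gamma\zeta
 \qquad\text{for }\chi\in\{\chi_i,1-\chi_i\}.
\end{equation}
The function $G(u)=g(r_u(p))$ is nondecreasing. On $[0,h]$ we have
$\omega(u)=\gamma\{\int_u^h\omega+1/c\}$, and therefore
$G\omega\leq\gamma(\mu+1)\leq2\gamma$. The bound $G\leq c$ also gives
$\int_h^{h+\zeta}G\omega\leq\gamma\zeta$ and
$\int_{h-\zeta}^hG\omega\leq e^{\gamma\zeta}-1$. Changing variables yields
\begin{align*}
 \int_0^h\{G(u+\zeta)-G(u)\}\,\omega(u)\dd u
 &\leq e^{\gamma\zeta}(\mu+\gamma\zeta)-\mu\leq e^{2\gamma\zeta}-1,\\
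 \int_0^h\{G(u)-G(u-\zeta)\}\,\omega(u)\dd u
 &\leq\mu-e^{-\gamma\zeta}(\mu+1-e^{\gamma\zeta})\leq2\gamma\zeta .
\end{align*}
Write $(Q_{p'}-Q_p)[g\chi]$ as
\[
 \int_0^h\{g(r_u(p'))-G(u)\}\,\chi(r_u(p'))\,\omega(u)\dd u
 +\int_0^hG(u)\{\chi(r_u(p'))-\chi(r_u(p))\}\,\omega(u)\dd u .
\]
By \eqref{eq:nest}, $g(r_u(p'))$ lies between $G(u-\zeta)$ and $G(u+\zeta)$.
The first integral is thus at most $e^{2\gamma\zeta}-1$ in absolute value.
Also by \eqref{eq:nest}, the two indicators in the second integral differ
only on an interval of length at most $\zeta$. That integral is at most
$2\gamma\zeta$ in absolute value, which proves \eqref{eq:step}.

If $t(Q_p)>1$, apply \eqref{eq:step} to $g_{Q_p}$ and use
Lemma~\ref{lem:frozen}. If $t(Q_{p'})>1$, exchange $p$ and $p'$. If both
scales equal one, then $a=d$ at both points, and we apply \eqref{eq:step} to
$g(r)=1/(1\vee|r|)$. In every case the right side of \eqref{eq:step} bounds
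$\|a(Q_{p'})-a(Q_p)\|_\infty$. For general $\zeta$, interpolate geometrically
between $p$ and $p'$ in $k$ steps and let $k\to\infty$. The resulting bound
is $4\gamma\zeta$.

For the lower bound, let all hypotheses be null and share one uniform p-value
$P$. Every allocation is one when $P\leq\beta$. It is therefore at least
$1/m$ when $P\leq\beta e^{(1-1/m)/K}$, and the loss is then one. Validity
requires $\beta e^{(1-1/m)/K}\leq\alpha$.
\end{proof}

The two bounds on $K$ differ by a factor of order $\log(1+c)$, which grows
logarithmically as $\beta\uparrow\alpha$. We have not closed this gap. Capped
BH also does not dominate Stable-BH, since it gives zero to hypotheses that
BH does not reject at $\sqrt{\alpha\beta}$.

\section{Discussion}\label{sec:discussion}

Inverse-count weights preserve the error rate, and equal weights minimize the
influence of a run. Capped weights connect these two choices and pay the
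least possible price at every point between them. A scientist can decide in
advance how much one analysis may move the report and read the required level
from \eqref{eq:frontier}. We suggest the deterministic version when the level
of the runs can be chosen. The randomized version applies when the runs were
already made at the target level. Its uniform variable must be drawn once and
not redrawn.

Bounded influence changes the scale when no finding persists. If all runs are
nonempty, the elementary wrapper gives its leading hypothesis a full unit
even if only one run selected it. A faithful wrapper with influence $\eps$
can give that hypothesis at most $\eps$.

The lower bounds in Sections~\ref{sec:wrapper}--\ref{sec:delete} concern
wrappers that see only rejection sets and know only their FDR level. Methods
that use the underlying statistics, or independence between hypotheses, may
do better. Efficient computation of $a^\star$ and the optimal Lipschitz
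constant for BH remain open.

\end{document}
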